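# Matching the Target Actor to the Replay Buffer in Average Reward Deterministic Policy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The ARO-DDPG algorithm of Saxena et al. (2023) updates its actor with two kinds of stale information: states from a replay buffer, and a critic that evaluates a Polyak-averaged target actor. We ask how these two lags should be related, and which policies the actor can converge to when the critic is exact. Every limit is a stationary point of the true average reward. However, with the standard ordering of timescales, the limit can be the unique *worst* policy. A parity law governs this failure: under nondegeneracy conditions, points with an odd number of ascent directions are almost surely avoided, while every even number occurs at an attracting point. We then determine exactly which polynomial step size schedules avoid strict saddle points in all MDPs. Unless both lags are negligible, the target actor and the buffer must forget at the same rate, constants included.

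## 1. Introduction

Off-policy actor-critic methods use an approximate policy gradient. For the average reward criterion, Saxena et al. (2023) bound its error by a multiple of the distance between the current and behaviour policies. They argue that replay is harmless because this distance stays small.

Near a stationary point, however, the true gradient is as small as this error. The error can therefore decide which stationary points attract the algorithm, even when it tends to zero.

ARO-DDPG also has a second lag. Its Bellman targets use a target actor, so even a perfect critic evaluates an old policy. The two lags are tuned separately. In the reported experiments the buffer holds the whole run of $10^6$ steps, while the target remembers about 200 updates.

We show that the two lags enter the actor's dynamics through a matrix and its transpose. When the lags are equal, the antisymmetric parts cancel. Otherwise a rotational term remains, and it can stabilize a saddle point. Our contributions are as follows.

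- We prove that every limit is a true stationary point, and that stationary points of odd index are avoided under every schedule (Theorem 4.1).
- We give a four-state MDP in which the standard schedule is attracted to the worst policy. In a linear-quadratic version it converges there almost surely from every start (Theorem 4.2).
- We give a necessary and sufficient condition on the schedule for avoiding strict saddle points (Theorem 4.3). Under uniform replay of the whole history, the target actor must be the running mean of the actor.

Section 2 gives the setting and Section 3 the update rule. Section 4 states the results, and Section 5 constructs the examples. Sections 6 and 7 discuss related work and conclude. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1 Average Reward MDPs

Consider an MDP with Borel state space $\mathcal S\subset\mathbb R^n$, reward $R(s,a)$ and transition kernel $P(\cdot|s,a)$. Deterministic policies $\pi(s,\theta)$ are indexed by $\theta\in\mathbb R^d$. Write $R^\theta(s)=R(s,\pi(s,\theta))$ and $P_\theta(s,\cdot)=P(\cdot|s,\pi(s,\theta))$.

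**Assumption 2.1.** Every $P_\theta$ is uniformly ergodic. The maps $\theta\mapsto R^\theta$ and $\theta\mapsto P_\theta$ are smooth into the bounded functions (supremum norm) and the bounded kernels (operator norm).

Let $d^\theta$ be the stationary distribution and $\rho(\theta)=d^\theta R^\theta$ the average reward. Let $V^\theta$ and $Q^\theta$ be the differential value functions, so that
$$(I-P_\theta)V^\theta=R^\theta-\rho(\theta).\tag{1}$$
Near any $\theta_0$ we have $d^\theta=d^{\theta_0}(I-P_\theta+\mathbf 1d^{\theta_0})^{-1}$. Hence $d^\theta$, the kernel $(I-P_\theta+\mathbf 1d^\theta)^{-1}$, $\rho$ and $V^\theta$ are all smooth in $\theta$.

### 2.2 Off-Policy Policy Gradient

For an actor $\theta$, a target actor $\bar\theta$ and a behaviour parameter $\theta^\mu$, put
$$g(\theta,\bar\theta,s)=\nabla_\theta\big[Q^{\bar\theta}(s,\pi(s,\theta))\big]=\nabla_\theta\big[R^\theta+P_\theta V^{\bar\theta}\big](s),$$
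$$G(\theta,\bar\theta,\theta^\mu)=\int g(\theta,\bar\theta,s)\,d^{\theta^\mu}(ds).$$
Theorem 3.1 of Saxena et al. states that $G(\theta,\theta,\theta)=\nabla\rho(\theta)$. Their approximate gradient is $G(\theta,\theta,\theta^\mu)$.

## 3. Proposed Target Actor Update

### 3.1 Reciprocity of the Two Lags

At a point $\theta=\bar\theta=\theta^\mu$, define the $d\times d$ matrices
$$H=\nabla^2\rho,\qquad H_0=\partial G/\partial\theta,\qquad B=\partial G/\partial\theta^\mu .$$
Here $H_0$ is the Hessian of the actor's objective with critic and data frozen, so it is symmetric.

**Lemma 3.1.** At every such point, $\partial G/\partial\bar\theta=B^\top$. Consequently $H=H_0+B+B^\top$.

*Proof.* Appendix A.1. ∎

The approximate gradient thus has Jacobian
$$A:=H_0+B^\top$$
at $\theta=\theta^\mu$. This matrix is not symmetric in the examples of Section 5. So the approximate gradient is in general not the gradient of a function, although the off-policy finite time proof of Saxena et al. treats it as one.

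### 3.2 Actor Update Rule

We take the critic to be exact, so that it equals $Q^{\bar\theta_t}$ at time $t$. Let $\nu_t$ be the sampling distribution of the buffer. The algorithm is
$$\begin{aligned}
s_{t+1}&\sim P_{\theta_t}(s_t,\cdot),\\
\nu_{t+1}&=\nu_t+\omega_t(\delta_{s_{t+1}}-\nu_t),\\
\theta_{t+1}&=\theta_t+\frac{\gamma_t}{M}\sum_{i=1}^M g(\theta_t,\bar\theta_t,s_{t,i}),\qquad s_{t,i}\sim\nu_t,\\
\bar\theta_{t+1}&=\bar\theta_t+\beta_t(\theta_{t+1}-\bar\theta_t).
\end{aligned}\tag{2}$$
The draws in one step are independent given the past, and $M\ge1$ is fixed. Until a warm-up time $t_0\geq1$, the policy is held at $\theta_t=\bar\theta_t=\theta_0$ while the buffer fills.

**Assumption 3.2.** The step sizes are $\gamma_t=C_\gamma t^{-v}$, $\beta_t=C_\beta t^{-u}$ and $\omega_t=C_\omega t^{-p}$, with positive constants and $u,v,p\in(1/2,1]$. The last two are capped at 1.

The choice $\omega_t=1/t$ is uniform replay of the whole history. Larger $\omega_t$ favours recent states. We call a schedule

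- **standard** if $u<v<p$, which covers the ordering $u<v<1$ of Saxena et al. with their buffer that discards nothing;
- **balanced** if $(u,C_\beta)=(p,C_\omega)$, or if $\max(u,p)<v$.

In the second balanced case both lags vanish on the actor's timescale. Our proposal is the first case, $\beta_t=\omega_t$.

### 3.3 Characteristic Matrices

Fix a stationary point $\theta^*$ of $\rho$. For each exponent $\tau\in\{u,v,p\}$ with $\tau\ge v$, and for $\operatorname{Re}\lambda\geq0$, define
$$\Delta_\tau(\lambda)=\mathbf 1_{\{\tau=v\}}\frac{\lambda}{C_\gamma}I-H_0-k_\beta B^\top-k_\omega B,\qquad
k_\beta=\begin{cases}1,&u<\tau,\\ C_\beta/(C_\beta+\lambda),&u=\tau,\\ 0,&u>\tau.\end{cases}\tag{3}$$
The factor $k_\omega$ is defined in the same way from $(p,C_\omega)$. The zeros of $\det\Delta_\tau$ are the growth rates of the linearized algorithm on timescale $\tau$.

## 4. Convergence Analysis

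The **index** of a stationary point $\theta^*$ is the number of positive eigenvalues of $H$. We call $\theta^*$

- **regular** if $\det\Delta_\tau$ has no zero on the imaginary axis whenever $\tau<\max(u,v,p)$;
- **noisy** if $g(\theta^*,\theta^*,s)$ has positive definite covariance under $d^{\theta^*}$;
- **avoided** if $\mathbb P(\theta_t\to\theta^*)=0$ for every initialization and every $t_0$;
- **attracting** if, for all $\theta_0$ in some neighbourhood of $\theta^*$, $\mathbb P(\theta_t\to\theta^*)\to1$ as $t_0\to\infty$.

For a standard schedule, regularity says that $A$ has no eigenvalue on the imaginary axis. For a balanced schedule it asks at most that $H_0$ be invertible. Assumptions 2.1 and 3.2 are in force, except that the MDP in Theorem 4.2(c) has unbounded rewards.

### 4.1 Possible Limits

**Theorem 4.1.** For every schedule:

(a) Almost surely, if $\theta_t$ converges, then its limit satisfies $\nabla\rho=0$.

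(b) Every regular, noisy stationary point with invertible $H$ and odd index is avoided.

*Proof.* Appendix A.2. ∎

The next result shows that no other index can be excluded.

**Theorem 4.2.** For every standard schedule:

(a) There is a four-state MDP with $d=2$ in which the unique global minimizer of $\rho$ is regular, noisy and attracting. Every policy mixes in one step, and every $Q^\theta$ is strongly concave in the action.

(b) For every $d$ and every even $k\le d$, some finite-state MDP has a regular, noisy, attracting stationary point with invertible $H$ and index $k$.

(c) There is a linear-quadratic Gaussian MDP with $\rho(\theta)=2\theta_1^2+8\theta_2^2$ in which $\theta_t\to0$ almost surely, for every $\theta_0$ and $t_0$.

These MDPs do not depend on the schedule or the batch size.

*Proof.* Appendix A.2. ∎

### 4.2 Safe Schedules

Call a schedule **safe** if, in every MDP satisfying Assumption 2.1, every regular, noisy stationary point of positive index is avoided.

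**Theorem 4.3.** A schedule is safe if and only if it is balanced. More precisely:

(a) Under a balanced schedule, every regular, noisy stationary point of positive index is avoided. Every stationary point with $H\prec0$ and $H_0\prec0$ is attracting.

(b) For every other schedule there is an eight-state MDP whose only stationary point is regular, noisy, attracting and of index two. Its $Q$-functions are strongly concave in the action.

*Proof.* Appendix A.2. ∎

For uniform replay of the whole history, the only safe rate within Assumption 3.2 is therefore $\beta_t=1/t$. Even $\beta_t=1.01/t$ is unsafe. If $v<1$, the target actor must be slower than the actor, which reverses the standard ordering.

## 5. Examples

Any symmetric $H_0$ and any $B$ can be realized. Take $\mathcal S=\{-1,1\}^d$, actions in $(-1,1)^d$, and $\pi(s,\theta)=\tanh\theta$ coordinatewise. Under action $a$, let the next state have independent coordinates with mean $a$, whatever the current state. Set
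$$R(s,a)=a^\top Bs+\tfrac12a^\top H_0a.\tag{4}$$
With $\bar a=\tanh\bar\theta$, we have $V^{\bar\theta}(s)=\bar a^\top Bs+\text{const}$. Therefore
$$\nabla_aQ^{\bar\theta}(s,a)=H_0a+B^\top\bar a+Bs,\qquad \rho(\theta)=\tfrac12(\tanh\theta)^\top H\tanh\theta.\tag{5}$$
The origin is stationary and has the prescribed matrices. It is the only stationary point if $H$ is invertible. The covariance of $g$ there is $BB^\top$, so it is noisy if $B$ is invertible.

**Example 5.1.** Take
$$H_0=\begin{pmatrix}-2&0\\0&-20\end{pmatrix},\quad B=\begin{pmatrix}3&-2\\2&18\end{pmatrix},\quad\text{so that}\quad H=\begin{pmatrix}4&0\\0&16\end{pmatrix},\quad A=\begin{pmatrix}1&2\\-2&-2\end{pmatrix}.$$
The origin is the worst policy. To see informally why it attracts, let $m$ be the mean state in the buffer. Near the origin, the actor settles at $-A^{-1}Bm$. The buffer then follows $\dot m=-A^{-1}Hm$, which spirals inward.

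The **linear-quadratic version** has states and actions in $\mathbb R^2$, policy $\pi(s,\theta)=\theta$, next state $s'\sim\mathcal N(a,I)$ and reward (4). Formula (5) holds with $\tanh$ replaced by the identity.

**Example 5.2.** Take $H_0=-I$ and $B=\frac12(H+I)+\kappa K$, where
$$H=\begin{pmatrix}3&0&0\\0&-3&6\\0&6&-3\end{pmatrix},\qquad K=\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix}.$$
The eigenvalues of $H$ are $3,3,-9$. The parameter $\kappa$ has no effect on $\rho$, and it cancels from (3) when the lags are matched. It drives the proof of Theorem 4.3(b).

## 6. Related Work

The approximate gradient goes back to Degris et al. (2012) and Silver et al. (2014). The errata of the former already note that it is not a gradient. Imani et al. (2018) show that it can select a poor policy under a *fixed* behaviour policy. In our examples the behaviour policy is the actor itself, and the distribution mismatch vanishes in the limit.

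Di-Castro Shashua et al. (2022) analyse an average reward actor-critic with a buffer of fixed length, whose lag disappears as the step size decays. Zheng et al. (2026) give first-order guarantees for replay with likelihood ratios. Laroche and Tachet des Combes (2021) prove optimality of off-policy updates for tabular policies. Our phenomenon needs a restricted policy class, since $B=0$ if $g(\theta^*,\theta^*,\cdot)$ vanishes in every state. The second-order guarantees of Zhang et al. (2020) and Mu and Klabjan (2024) use fresh on-policy samples. Theorem 4.3 identifies when saddle avoidance survives uncorrected replay.

The splitting of the Hessian into a symmetric term, a matrix and its transpose is known (Furmston et al., 2016; Kordabad et al., 2022). Lemma 3.1 identifies the last two terms with the two lags. The parity argument is the determinant argument behind the odd number limitation of delayed feedback control (Ushio, 1996; Nakajima, 1997). Example 5.2 borrows the idea of gyroscopic stabilization (Thomson and Tait, 1879).

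Lemma A.1, which passes from linear stability to the stochastic algorithm, is a tool of the kind developed by Pemantle (1990), Brandière and Duflo (1996) and Barakat et al. (2021). We prove the version we need. The proof uses the Poisson equation method (Benveniste et al., 1990), a decoupling of timescales in the spirit of Konda and Tsitsiklis (2004), and a comparison of two runs, an idea used for saddle points by Jin et al. (2017).

## 7. Conclusion and Future Work

The target actor and the replay buffer should be tuned together. Equal lags preserve saddle avoidance. Any mismatch that persists on the actor's timescale loses it in some MDP.

Our results concern an exact critic, no added action noise, and the buffer weights in (2). They do not assert that a balanced schedule always converges, or that the failure occurs in the MuJoCo experiments. Learned critics and first-in-first-out eviction remain to be studied.

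# A. Lemmas and Theorems

An operator or polynomial is *Hurwitz* if its spectrum or its roots lie in $\operatorname{Re}\lambda<0$. We write $\mathcal F_t$ for the history up to time $t$.

## A.1 Lemma for the Policy Gradient

**Proof of Lemma 3.1.** Drop $\theta$ from the notation and write $g_i=\partial_iR+(\partial_iP)V$. Differentiating (1) and $d(I-P)=0$ gives
$$(I-P)\partial_iV=g_i-\partial_i\rho,\qquad(\partial_jd)(I-P)=d\,\partial_jP.$$
Since $\partial_jd$ has total mass zero,
$$B_{ij}=(\partial_jd)\,g_i=(\partial_jd)(I-P)\,\partial_iV=d\,(\partial_jP)\,\partial_iV=\partial G_j/\partial\bar\theta_i.$$
Differentiating $G(\theta,\theta,\theta)=\nabla\rho(\theta)$ gives the formula for $H$. ∎

## A.2 Main Lemmas and Theorems

**Lemma A.1.** Let $\theta^*$ be stationary.

(a) If no $\det\Delta_\tau$ has a zero in $\operatorname{Re}\lambda\ge0$, then $\theta^*$ is regular and attracting.

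(b) If $\theta^*$ is regular and noisy, and some $\det\Delta_\tau$ has a zero in $\operatorname{Re}\lambda>0$, then $\theta^*$ is avoided.

This lemma and the auxiliary Lemmas A.2–A.4 are proved in Section A.3.

If $\tau<\tau'$ are consecutive exponents, (3) gives $\Delta_\tau(0)=\Delta_{\tau'}(+\infty)$. Let real $\lambda$ decrease from $+\infty$ to $0$ on each timescale in turn. This produces a continuous *path* of matrices. It begins with $\Delta_v(\lambda)\sim\lambda I/C_\gamma$ and ends at $-H$. At a regular point, the matrices at the junctions are invertible.

**Proof of Theorem 4.1.** (a) Suppose $\theta_t\to\theta^*$. Then $\bar\theta_t\to\theta^*$. By a countable union, we may assume that $(\theta_t,\bar\theta_t)$ stays in a fixed ball and use Lemma A.2. The martingale series in (6) converges almost surely. The buffer component then gives $\tilde h_t\to h^{\theta^*}$, so the actor's drift tends to $C_\gamma\nabla\rho(\theta^*)$. Since $\sum\gamma_t=\infty$ and $\theta_t$ converges, this drift is zero.

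(b) The determinant is positive at the start of the path. At the end it equals $\det(-H)<0$, and it is nonzero at the junctions. So some $\det\Delta_\tau$ has a zero in $(0,\infty)$. Apply Lemma A.1(b). ∎

**Proof of Theorem 4.2.** For a standard schedule,
$$\Delta_v(\lambda)=\frac{\lambda}{C_\gamma}I-A,\qquad\Delta_p(\lambda)=-\frac{\lambda A+C_\omega H}{\lambda+C_\omega}.$$
Lemma A.1(a) thus applies if $\det(zI-A)$ and $\det(zA+H)$ are Hurwitz.

(a) In Example 5.1 these polynomials are $z^2+z+2$ and $2z^2+8z+64$. Moreover $\det B=58$ and $H_0\prec0$.

(b) Take the direct sum of $k/2$ copies of those matrices and $d-k$ scalar blocks with $H_0=-1$, $B=1/4$. A scalar block has $A=-3/4$ and $H=-1/2$, so both polynomials remain Hurwitz.

(c) Let $m_t$ be the mean of $\nu_t$ and put $z_t=(\bar\theta_t,\theta_t,m_t)$. By (5),
$$z_{t+1}=z_t+D_t(J_tz_t+\xi_{t+1}),$$
with $D_t$ as in Section A.3. The matrices $J_t$ are deterministic and converge to (7) with $\Gamma=B$ and $\Upsilon=I$. The $\xi_{t+1}$ are martingale differences. Each stored state is an earlier action plus Gaussian noise, so
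$$\mathbb E|\xi_{t+1}|^2\le C\Big(1+\max_{l\le t}\mathbb E|z_l|^2\Big).$$

The change of variables of Lemma A.3 gives a linear recursion for $x_t$ whose matrix tends to a block diagonal Hurwitz $\Lambda$. Start the filter (9) at a large time $n$, and put $X_t=\max_{l\le t}\|x_l\|_{L^2}<\infty$. Then $\|\zeta_t\|_{L^2}\le Cn^{-u/2}(1+X_t)$. Applying Lemma A.4(b) in $L^2$ to $x_t-\zeta_t$ gives
$$X_t\le CX_n+Cn^{-u/2}(1+X_t),$$
with $C$ independent of $n$ and $t$. Taking $n$ large shows that $\sup_tX_t<\infty$. Hence $\sum D_t\xi_{t+1}$ converges and $\zeta_t\to0$ almost surely. Lemma A.4(b), now applied pathwise, gives $x_t\to0$. ∎

**Proof of Theorem 4.3(a).** For a balanced schedule, $k_\beta=k_\omega=:k$ on every timescale. By Lemma 3.1,
$$\Delta_\tau(\lambda)=\mathbf 1_{\{\tau=v\}}\frac\lambda{C_\gamma}I-(1-k)H_0-kH.$$
The path therefore consists of symmetric matrices. Its least eigenvalue starts positive. If the index is positive, it ends negative. It does not vanish at a junction, so it vanishes at some $\lambda\in(0,\infty)$. Lemma A.1(b) applies.

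Now let $H\prec0$, $H_0\prec0$ and $\operatorname{Re}\lambda\ge0$. Then $0\le\operatorname{Re}k\le1$, so $\operatorname{Re}(w^*\Delta_\tau(\lambda)w)>0$ for all $w\neq0$. Lemma A.1(a) applies. ∎

**Proof of Theorem 4.3(b).** We use Example 5.2, with the reward multiplied by a large constant $c_0$. Replacing $\kappa$ by $-\kappa$ exchanges $B$ and $B^\top$, so we may assume $u\le p$. As the schedule is not balanced, $p\ge v$.

*Removing the actor's own lag.* Let $\Delta^0_\tau$ be (3) without its first term, for the unscaled example. After scaling,
$$\Delta_\tau/c_0=\mathbf 1_{\{\tau=v\}}\,\epsilon\lambda I+\Delta^0_\tau,\qquad\epsilon=1/(c_0C_\gamma).$$
It suffices to show that $-\Delta_v^0(\infty)$ is Hurwitz and that every $\Delta^0_\tau$ is invertible on $\operatorname{Re}\lambda\ge0$.

Indeed, $(\epsilon\lambda I+\Delta^0_v(\infty))^{-1}$ is then bounded on this half-plane, uniformly in $\epsilon$. So $\Delta_v$ is invertible there outside a disc that does not depend on $\epsilon$. Inside the disc it is invertible for small $\epsilon$, by compactness.

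Write $a=C_\omega$ and $b=C_\beta$. The matrix $-\Delta^0_v(\infty)$ is $-I$ or $A$. Each $\Delta_\tau^0(\lambda)$ is one of
$$I,\qquad-A,\qquad\frac{\lambda I-bA}{\lambda+b},\qquad-\frac{\lambda A+aH}{\lambda+a},\qquad I-\frac{bB^\top}{\lambda+b}-\frac{aB}{\lambda+a}.$$
The last occurs only if $u=p$, and then $a\ne b$. For symmetric $3\times3$ matrices $N$ we use the identity
$$\det(N+cK)=\det N+c^2N_{33}.$$

*The first four matrices.* Since $A=\frac12(H-I)-\kappa K$,
$$\det(zI-A)=z^3+3z^2+(\kappa^2-9)z+2\kappa^2+5,$$
$$-\det(zA+H)=(5+2\kappa^2)z^3+(39+3\kappa^2)z^2+99z+81.$$
By the Routh–Hurwitz test, both are Hurwitz when $\kappa^2>32$.

*The fifth matrix.* Put $\lambda=\sqrt{ab}\,z$, $\sigma=(a+b)/(2\sqrt{ab})$ and $c=(a-b)\kappa/\sqrt{ab}$. After multiplication by $(\lambda+a)(\lambda+b)/(ab)$, the matrix becomes
$$z^2I+\sigma z(I-H)-H-czK.$$
With $q_h(z)=z^2+\sigma(1-h)z-h$, its determinant is
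$$f(z)=q_3(z)^2q_{-9}(z)+c^2z^2q_{-3}(z)=z^6+6\sigma z^5+\dots+198\sigma z+81.$$
So the roots of $f$ have sum $-6\sigma$, and their reciprocals have sum $-22\sigma/9$.

Let $\kappa\to\infty$. Then $|c|\to\infty$, because $a\neq b$. Rescaling $z$ by $1$, $c$ and $1/c$ locates the six roots.

- Two tend to the roots of the Hurwitz polynomial $q_{-3}=z^2+4\sigma z+3$. These have sum $-4\sigma$ and reciprocal sum $-4\sigma/3$.
- Two form a conjugate pair asymptotic to $\pm ic$. Their sum tends to $-2\sigma<0$.
- Two form a conjugate pair asymptotic to $\pm i\sqrt{27}/c$. Their reciprocal sum tends to $-10\sigma/9<0$.

Thus $f$ is Hurwitz for large $\kappa$, and Lemma A.1(a) applies. Finally $\det B=-16-\kappa^2\ne0$, so the origin is noisy. ∎

## A.3 Auxiliary Lemmas

Group the actor, the target and the buffer into *levels* by their distinct exponents $v_1<\dots<v_m$. Let $D_t$ be multiplication by $t^{-v_i}$ on level $i$.

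Fix an open ball $\mathcal B\subset\mathbb R^{2d}$. Let $\mathcal H$ be the Sobolev Hilbert space of order $d+4$ on $\mathcal B$, with values in $\mathbb R^d\times\mathbb R^{d\times d}$. It embeds continuously in $C^3(\overline{\mathcal B})$. By Assumption 2.1, $e(s)=(g,gg^\top)(\cdot,\cdot,s)$ is a bounded $\mathcal H$-valued function. Define
$$h_t=\nu_te,\qquad h^\theta=d^\theta e,\qquad\varphi_\theta=\sum_{n\ge1}(P_\theta^ne-h^\theta),\qquad\tilde h_t=h_t+\omega_t\varphi_{\theta_t}(s_t).$$

**Lemma A.2.** Let $z_t=(\theta_t,\bar\theta_t,\tilde h_t)$. For large $t\geq t_0$, while $(\theta_t,\bar\theta_t)\in\mathcal B$,
$$z_{t+1}=z_t+D_t\big(F(z_t)+\xi_{t+1}+r_{t+1}\big).\tag{6}$$
The $\xi_{t+1}$ are bounded martingale differences, $|r_{t+1}|\le Ct^{-v_1}$, and
$$F(\theta,\bar\theta,h)=\big(C_\gamma h^{(1)}(\theta,\bar\theta),\ C_\beta(\theta-\bar\theta),\ C_\omega(h^\theta-h)\big),$$
where $h^{(1)}$ is the $\mathbb R^d$-valued component. The map $F$ is $C^2$, with second derivative bounded on bounded sets.

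*Proof.* Since $\varphi_\theta=P_\theta e-h^\theta+P_\theta\varphi_\theta$, the variable
$$\eta_{t+1}=e(s_{t+1})+\varphi_{\theta_t}(s_{t+1})-h^{\theta_t}-\varphi_{\theta_t}(s_t)$$
is a bounded martingale difference. Also,
$$\tilde h_{t+1}-\tilde h_t=\omega_t(h^{\theta_t}-h_t+\eta_{t+1})+(\omega_{t+1}\varphi_{\theta_{t+1}}-\omega_t\varphi_{\theta_t})(s_{t+1}).$$
The last term is $\omega_tO(\gamma_t+1/t)$, because $\varphi_\theta$ is smooth in $\theta$. The actor's conditional mean increment is $\gamma_th^{(1)}_t(\theta_t,\bar\theta_t)$. Replacing $h_t$ by $\tilde h_t$, and $\theta_{t+1}$ by $\theta_t$ in the target update, adds $O(t^{-v_1})$ to $r_{t+1}$. The smoothness of $F$ follows from the Sobolev embedding. ∎

For a stationary $\theta^*$, choose $\mathcal B$ to contain $(\theta^*,\theta^*)$ and put $z^*=(\theta^*,\theta^*,h^{\theta^*})$. Then $F(z^*)=0$. In the order actor, target, buffer,
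$$J=DF(z^*)=\begin{pmatrix}C_\gamma H_0&C_\gamma B^\top&C_\gamma\Gamma\\C_\beta I&-C_\beta I&0\\C_\omega\Upsilon&0&-C_\omega I\end{pmatrix},\qquad\Gamma\Upsilon=B.\tag{7}$$
Here $\Gamma h=h^{(1)}(\theta^*,\theta^*)$, and $\Upsilon$ is the derivative of $h^\theta$ at $\theta^*$. From now on, blocks are ordered by level.

**Lemma A.3.** If $\theta^*$ is regular, then $J=L\Lambda U$, where $L$ and $U$ are unit lower and upper block triangular and $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)$. Moreover:

(a) Each $\Lambda_i$ has finite spectrum. A number $\lambda$ with $\operatorname{Re}\lambda\ge0$ belongs to it if and only if $v_i\ge v$ and $\det\Delta_{v_i}(\lambda)=0$.

(b) There are operators $\Theta_t\to U$ such that, near zero, $x_t=\Theta_t(z_t-z^*)$ satisfies
$$x_{t+1}=x_t+D_t\big(F_t(x_t)+\hat\xi_{t+1}+\hat r_{t+1}\big).\tag{8}$$
Here $F_t(0)=0$, $DF_t(0)\to\Lambda$, and the second derivatives of $F_t$ are uniformly bounded. The terms $\hat\xi,\hat r$ have the same properties as $\xi,r$.

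(c) Suppose $\theta^*$ is noisy. Let $\ell\neq0$ be a complex linear functional on level $j$, extended by zero, with $\ell\Lambda_j=\lambda\ell$ and $\operatorname{Re}\lambda>0$. Then $\mathbb E[|\ell\hat\xi_{t+1}|^2\mid\mathcal F_t]\ge c>0$ for large $t$ and small $x_t$.

*Proof.* (a) Let $J_{\le i}$ be the leading block of $J$ through level $i$, and $E_i$ the projection onto that level. In $\lambda E_i-J_{\le i}$, eliminate the target and buffer variables that are present. Their diagonal blocks are nonzero multiples of the identity. What remains is $C_\gamma\Delta_{v_i}(\lambda)$ if the actor is present, and nothing otherwise.

Taking $\lambda=0$, regularity shows that $J_{\le i}$ is invertible for $i<m$. This gives the factorization. The last Schur complement of $\lambda E_i-J_{\le i}$ is $\lambda I-\Lambda_i$, which gives the equivalence. Each $\Lambda_i$ is a finite matrix or a finite-rank perturbation of $-C_\omega I$, so its spectrum is finite.

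(b) Take $\Theta_t=D_tL^{-1}D_t^{-1}U$. For $l<i$, the $(i,l)$ block of $D_tL^{-1}D_t^{-1}$ is a constant times $t^{v_l-v_i}$, and $v_l<1$. Hence $\Theta_t\to U$ and $D_t^{-1}(\Theta_{t+1}-\Theta_t)\to0$. Since $D_t^{-1}UD_t\to I$, we also have $L_t:=D_t^{-1}\Theta_{t+1}D_t\to L^{-1}$. Then (8) holds with $\hat\xi=L_t\xi$, $\hat r=L_tr$ and
$$F_t(x)=L_tF(z^*+\Theta_t^{-1}x)+D_t^{-1}(\Theta_{t+1}-\Theta_t)\Theta_t^{-1}x.$$

(c) The functional $\ell'=\ell L^{-1}$ vanishes on levels above $j$ and equals $\ell$ on level $j$. Also, $\ell'J=\lambda\ell U$ vanishes on levels below $j$ and equals $\lambda\ell'$ on level $j$.

Suppose the actor component of $\ell'$ were zero. By (7), a target or buffer component $y$ of $\ell'$ on a level at most $j$ would satisfy $-Cy=0$ or $-Cy=\lambda y$, with $C\in\{C_\beta,C_\omega\}$. This forces $\ell'=0$, a contradiction.

So the actor component is nonzero. The minibatch noise is conditionally independent of $\eta_{t+1}$. Its covariance is a continuous function of $(\theta_t,\bar\theta_t,h_t)$ and is positive definite at $z^*$. This gives the bound. ∎

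**Lemma A.4.** Let $\Lambda$ be block diagonal, with all blocks but possibly the last Hurwitz. Let $b_t$ be the step size of the last block. There is $\epsilon_0>0$ such that, for large $n$, the following holds whenever
$$y_{t+1}=y_t+D_t(J_ty_t+f_t),\qquad\|J_t-\Lambda\|\le\epsilon_0,\qquad t\ge n.$$

(a) If $\sum_{t=n}^{N-1}b_t\le T+1$, then $\max_{n\le t\le N}|y_t|\le C_T(|y_n|+\max_{n\le t<N}|f_t|)$.

(b) If all blocks are Hurwitz, then $C_T$ does not depend on $T$, and $f_t\to0$ implies $y_t\to0$.

The bounds also hold with $L^2$ norms for random data, and for adjoint operators with the steps in reverse order.

*Proof.* Choose Lyapunov norms on the Hurwitz blocks, so that $\|I+a\Lambda_i\|\le1-2ca$ for small $a>0$. Let $\|y\|=\max_i|y^i|$. For small $\epsilon_0$, each Hurwitz block satisfies, with $a=t^{-v_i}$,
$$|y^i_{t+1}|\le(1-2ca)|y^i_t|+a\big(c\|y_t\|+\|f_t\|\big).$$
Put $u_t=\max(\|y_t\|,\sup_l\|f_l\|/c)$. At time $t+1$ the Hurwitz blocks are at most $u_t$, and the last block is at most $(1+Cb_t)u_t$. This proves both bounds. If all blocks are Hurwitz and $f_t\to0$, the display gives $\limsup\|y_t\|\le\frac12\limsup\|y_t\|$.

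For random data, take the $L^2$ norm of each block before taking the maximum. The proof of the bounds does not use the order of the steps, and adjoints of Hurwitz operators are Hurwitz. ∎

We also use the noise filter
$$\zeta_{t+1}=(I-D_t)\zeta_t+D_t\hat\xi_{t+1},\qquad\zeta_n=0.\tag{9}$$
By induction, $\mathbb E|\zeta_t|^2\le Cn^{-v_1}\sup_{l\le t}\mathbb E|\hat\xi_l|^2$. Summation by parts bounds $\sup_t|\zeta_t|$ by a constant times the largest partial sum of $\sum_{t\ge n}D_t\hat\xi_{t+1}$. It also shows that $\zeta_t\to0$ when this series converges.

**Proof of Lemma A.1(a).** Regularity is immediate, and all $\Lambda_i$ are Hurwitz. Choose $\varrho$ so that, for large $t$, $F_t(x_t)=J_tx_t$ with $\|J_t-\Lambda\|\le\epsilon_0$ while $|x_t|<\varrho$. Start (9) at $n=t_0$, and stop its noise when $x_t$ leaves this ball. Until then, $y_t=x_t-\zeta_t$ obeys Lemma A.4(b) with $f_t=(J_t+I)\zeta_t+\hat r_{t+1}$. So, up to and including the exit time,
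$$|x_t|\le C\big(|x_{t_0}|+\sup_l|\zeta_l|+t_0^{-v_1}\big).$$

By Doob's inequality, $\sup_l|\zeta_l|\to0$ in probability as $t_0\to\infty$. The buffer recursion with frozen policy gives $\tilde h_{t_0}\to h^{\theta_0}$. Hence, for $\theta_0$ near $\theta^*$, the probability of exit tends to zero. Without exit, $f_t\to0$ almost surely, and so $x_t\to0$. ∎

**Proof of Lemma A.1(b).** Let $j$ be the first level that is not Hurwitz. By Lemma A.3(a) and the hypotheses, $\Lambda_j$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$. Put $b_t=t^{-v_j}$. Merge each slower level $i$ into level $j$ by multiplying its components of $F_t,\hat\xi,\hat r$ by $t^{v_j-v_i}$. This replaces $\Lambda_j$ by $\Lambda_j\oplus0$.

Let $\epsilon\leq\epsilon_0/2$ be a constant, fixed in Step 3. Choose a small ball around zero, and cut off the nonlinear part of $F_t$ smoothly outside it. Then, for large $t$, $\|DF_t-\Lambda\|\le\epsilon$ everywhere and the second derivatives remain bounded. A run started at time $n$ follows (8) until it leaves the ball. Afterwards it follows the modified drift, with $\hat\xi=\hat r=0$.

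Call $[n,N]$ a *window of length $T$* if $N$ is the first index with $\sum_{t=n}^{N-1}b_t\ge T$. Below, $o(1)$ refers to $n\to\infty$ with $T$ fixed.

*Step 1: linear propagation.* Let $\Pi_t=b_tD_t^{-1}$. For operators $J_t$ within $\epsilon$ of $\Lambda$, define the time-ordered products
$$\Xi(N,s)=\Pi_N\prod_{t=s}^{N-1}(I+D_tJ_t)\;\Pi_s^{-1},\qquad\Xi_0(N,s)=\prod_{t=s}^{N-1}(I+D_t\Lambda).$$
The operator $\Pi_{t+1}\Pi_t^{-1}$ is $I$ on the last level. On the other levels it is $I+O(1/t)$, and there $v_i<1$. Therefore
$$\Pi_{t+1}(I+D_tJ_t)\Pi_t^{-1}=I+(J_t+o(1))D_t.$$
Apply Lemma A.4(a) to the adjoint of $\Xi$, and then to the adjoint of $\Xi-\Xi_0$. On a window this gives
$$\sup_s\|\Xi(N,s)\|\le C_T,\qquad\sup_s\|\Xi(N,s)-\Xi_0(N,s)\|\le C_T\Big(\sup_t\|J_t-\Lambda\|+o(1)\Big).\tag{10}$$
Also, $\Xi_0(N,n)\to\mathcal E_T:=\operatorname{diag}(0,\dots,0,e^{T\Lambda_j})$.

*Step 2: one window.* Condition on $\mathcal F_n$. Let $\bar x_t$ be the trajectory from $x_n$ with $\hat\xi=\hat r=0$. Lemma A.4(a), applied in $L^2$ to $x_t-\bar x_t-\zeta_t$, gives $\mathbb E|x_t-\bar x_t|^2\le C_Tn^{-v_1}$. Expand $F_t$ around $\bar x_t$, and form $\Xi$ with $J_t=DF_t(\bar x_t)$. Since $\Pi_{t+1}D_t=b_t(I+o(1))$,
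$$\Pi_N(x_N-\bar x_N)=\sum_{t=n}^{N-1}\Xi(N,t+1)\Pi_{t+1}D_t\hat\xi_{t+1}+\mathcal R,\qquad\mathbb E|\mathcal R|\le C_Tn^{-v_1}.\tag{11}$$
The last bound is $o(\sqrt{b_n})$, because $v_1>1/2\geq v_j/2$. By Burkholder's inequality, the martingale in (11) has fourth moment at most $C_Tb_n^2$.

*Step 3: a separation persists.* Split the space into the spectral subspace of $\mathcal E_1$ outside the closed unit disc and its spectral complement. Write $w=w^++w^-$ accordingly. In suitable equivalent norms, for some $\alpha>1$ and $\delta>0$,
$$|\mathcal E_1w^+|\ge(\alpha+\delta)|w^+|,\qquad|\mathcal E_1w^-|\le(\alpha-\delta)|w^-|.$$
Then $\psi(w)=|w^+|-|w^-|$ satisfies $\psi(\mathcal E w)\ge\alpha\psi(w)$ for all $w$ and all $\mathcal E$ in a ball around $\mathcal E_1$. By (10), we can fix $\epsilon$ so that $\Xi$ lies in this ball on every late window of length 1.

Run two conditionally independent copies $x,x'$ from the same state at time $n$. Let $[n,N]$ have length $T$, and follow it by windows of length 1 with endpoints $N=n_0<n_1<\cdots$. Put $W_l=\Pi_{n_l}(x_{n_l}-x'_{n_l})$. Apply the integral form of the mean value theorem to the noise-free window map, and use (11). This gives
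$$\psi(W_{l+1})\ge\alpha\psi(W_l)-\chi_l,$$
where $\chi_l\ge0$ has conditional mean at most $C\sqrt{b_n}$ given both histories up to $N$.

If neither copy exits, then $W_l$ is bounded, and so $\psi(W_0)\le\sum_l\alpha^{-l-1}\chi_l$. By Markov's inequality there is $C_*$, independent of $T$ and $n$, with the following property. Whenever $\psi(W_0)>C_*\sqrt{b_n}$, some copy exits with conditional probability at least $1/2$.

*Step 4: noise creates a separation.* Suppose $\mathbb P(\theta_t\to\theta^*)>0$. On this event $x_t\to0$ almost surely, as in the proof of Theorem 4.1(a). Apply Lévy's zero-one law to the events of no exit after a fixed time. It shows that, almost surely on this event, the conditional probability given $\mathcal F_n$ of an exit after time $n$ tends to zero. Fix such a sample path, and start the two copies from its state at time $n$.

Since $x_n\to0$, Lemma A.4 gives $DF_t(\bar x_t)\to\Lambda$ uniformly on $[n,N]$. By (10) and (11),
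$$W_0=Z+o_{\mathbb P}(\sqrt{b_n}),\qquad Z=\sum_{t=n}^{N-1}b_t\,\Xi_0(N,t+1)(\hat\xi_{t+1}-\hat\xi'_{t+1}).$$
Put $\lambda_0=\operatorname{Re}\lambda$. For $T\ge1$ and all large $n$, we claim that
$$\mathbb E|Z^-|^2\le C(T+1)e^{\lambda_0T}b_n,\qquad\mathbb E|Z^+|^2\ge c\,e^{2\lambda_0T}b_n,$$
with constants independent of $T$.

The first bound holds because $\Xi_0$ preserves the splitting and has norm at most $Ce^{\lambda_0T/2}$ on the minus part. For the second, apply the functional $\ell$ of Lemma A.3(c), which vanishes on the minus part. In the variance of $\ell Z$, keep only the first window of length 1. On that window $\sum b_t^2\ge cb_n$, the multiplier $\prod_{s=t+1}^{N-1}|1+\lambda b_s|$ is at least $ce^{\lambda_0T}$, and the probability of exit tends to zero.

Now fix $T$ so large that
$$X=|Z^+|^2-2|Z^-|^2-8C_*^2b_n$$
has mean at least $b_n$. Since $\mathbb EX^2\le C_Tb_n^2$, the Cauchy–Schwarz inequality gives $\mathbb P(X>0)\ge1/C_T$. On that event $\psi(Z)>2C_*\sqrt{b_n}$. By Step 3, some copy exits with probability at least $1/(2C_T)-o(1)$. But the exit probability of each copy tends to zero, a contradiction. ∎
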